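# THE LIMITS OF LINEAR PROGRAMMING IN THE PROBABILISTIC ANALYSIS OF RECTANGULAR PACKING

Claude

*Autonomous unpublished manuscript*

When a bin packing problem has finitely many object types, the asymptotic number of bins per object, γ, is the value of one linear program. For objects with a density, Federgruen and van Ryzin obtained γ as a limit of linear program values. We show that the limit cannot be removed, even for packing rectangles into unit squares when the density is a histogram on one fixed, sufficiently fine grid. To each polynomial we associate a histogram that can be packed without asymptotic waste exactly when the polynomial is nonnegative on the nonnegative integer lattice, and we bound the waste from both sides. This determines which convex sets occur as the waste-free part of a rational affine family of histograms: those defined by a recursively enumerable list of rational linear inequalities. On a suitable fixed grid, it follows that γ is not the value of any finite linear, semidefinite or polynomial program in the cell probabilities, that absence of waste is undecidable, and that computing γ to a prescribed number of bits is NP-hard.

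*Subject classifications:* Analysis of algorithms: probabilistic, computational complexity. Production/scheduling: bin packing/cutting stock.

---

The first question in the probabilistic analysis of a packing problem is the value of its packing constant γ, the limiting ratio of bins to objects in an optimal solution. Federgruen and van Ryzin (1997) answer it for a broad class of problems, and their answer has two forms. For a finite distribution, γ is the value of a linear program whose right-hand side is the vector of probabilities. For a bounded, almost everywhere continuous density, γ is the limit of such values over finer and finer grids.

The first form is much more informative. On a fixed list of object types, it shows that γ is piecewise linear in the probabilities and can be computed exactly in polynomial time. It also shows that the distributions which can be packed without asymptotic waste, the *perfect* distributions, form a polytope.

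One may hope for something similar when the density has finitely many parameters. The simplest case is a histogram on a fixed grid. Here the data are again a finite vector of probabilities, and a bin holds a bounded number of objects if the sizes stay away from zero.

We show that this hope fails for rectangular packing, which is Example 2 of Federgruen and van Ryzin. Our main theorem realizes the polynomials of given degree that are nonnegative on $\mathbb N^m$ as an affine section of the set of perfect histograms. We use it to characterize all such sections. The sequence of linear programs shows that each rational section is defined by a recursively enumerable list of linear inequalities, and we prove that *every* such list occurs. In this sense the limit formula already gives all the structure there is.

Several lower bounds follow for one fixed grid. No finite polynomial program represents γ. No algorithm decides whether a rational histogram is perfect. The proportion in which two rational histograms can be mixed before waste appears can be a noncomputable number. Finally, the linear programs approximate γ within $\epsilon$ in time polynomial in $1/\epsilon$, and this cannot be improved to time polynomial in $\log(1/\epsilon)$ unless P = NP.

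The closest earlier work is that of Rhee (1988), who characterized the perfect distributions in one dimension, and Rhee and Talagrand (1991), who characterized γ for vector and rectangular packing for a large class of distributions. These characterizations are infinite-dimensional. Explicit answers are known for special densities, such as the uniform one (Karp et al. 1984; see also Coffman and Lueker 1991). Finite tests are known for discrete distributions (Courcoubetis and Weber 1986, Csirik et al. 2006). The hardness results of Bansal et al. (2006) and Abrahamsen et al. (2020) concern finite instances with a growing number of distinct shapes, and those problems are decidable. In our results the grid is fixed and only the probabilities vary.

We borrow several ideas. Encoding polynomials by matrix products is standard for weighted automata (Salomaa and Soittola 1978). Matrix products describe the solutions of self-similar equations (Daubechies and Lagarias 1992), and Dube (1993) obtained undecidability from affine self-similarity. The use of sizes as labels comes from NP-hardness proofs (Garey and Johnson 1979). Results in a similar spirit are known for transportation polytopes (De Loera and Onn 2006) and in extremal combinatorics (Hatami and Norine 2011, Li and Liu 2026). The new step is to make a piecewise constant density of rectangles enforce a self-similar linear equation, with an error bounded by a power of the waste.

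Section 1 defines the problem and states the main theorem. Section 2 converts a polynomial into a system of functional equations, and Section 3 converts that system into a histogram. Section 4 characterizes the sets of perfect histograms. Section 5 treats approximation and some variants of the packing problem.

## 1. THE RECTANGULAR PACKING PROBLEM

### 1.1. Problem Definition and Main Theorem

An object is a rectangle $(w,y)\in(0,1]^2$ with width $w$ and height $y$. A *feasible bin* $B$ is a finite list of rectangles that can be translated into the unit square with disjoint interiors. Let $\operatorname{gap}(B)$ be one minus their total area. We call $B$ a *tiling* if $\operatorname{gap}(B)=0$.

Let $b^*(S^{(n)})$ be the least number of bins needed for $n$ independent rectangles with law μ. Define

$$\gamma(\mu)=\lim_{n\to\infty}\frac{b^*(S^{(n)})}{n}\ \ \text{(a.s.)},\qquad A(\mu)=\int wy\,d\mu,\qquad \omega(\mu)=\gamma(\mu)-A(\mu).$$

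Thus $\omega(\mu)\in[0,1]$ is the asymptotic waste per object, and μ is *perfect* if $\omega(\mu)=0$. We extend $\gamma$, $A$ and $\omega$ to finite measures by homogeneity.

A *histogram of order $N$* is a probability measure whose density is constant on each cell of the $N\times N$ grid and zero outside $[1/N,1]^2$. We identify it with its vector of cell probabilities. It is also a histogram of every order divisible by $N$.

Let $\mathbb N=\{0,1,\ldots\}$. For $x\in\mathbb N^m$ put $\langle x\rangle=\max(1,x_1,\ldots,x_m)$.

**Theorem 1.** *Fix $m,\Delta\ge1$. Let $\mathcal P$ be the set of real polynomials in $m$ variables of degree at most Δ with coefficients in $[-1,1]$. There are constants $N$ and $C$, and an affine map $P\mapsto\mu_P$ with rational coefficients from $\mathcal P$ to the histograms of order $N$, with the following properties.*

(a) *If $H\ge1$ and $P(x)\ge0$ for all $x\in\mathbb N^m$ with $\langle x\rangle<H$, then $\omega(\mu_P)\le1/H$.*

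(b) *For every $x\in\mathbb N^m$,*
$$P(x)\ge-C\langle x\rangle^{C}\,\omega(\mu_P)^{1/C}.$$

*In particular, $\mu_P$ is perfect if and only if $P\ge0$ on $\mathbb N^m$.*

The proof occupies Sections 2 and 3. All constants there, including those in $O(\cdot)$, depend only on $m$ and Δ.

### 1.2. Known Results

Let μ be a histogram of order $N$, and let $I$ be a multiple of $N$. Rounding both sides of a rectangle down to multiples of $1/I$ gives a finite distribution $\underline\pi$. Let $\gamma_I(\mu)$ be the least total weight of a nonnegative combination of feasible bins of grid rectangles that covers $\underline\pi$. This is the linear program of Federgruen and van Ryzin. Their inequality (13) gives

$$\gamma_I(\mu)\le\gamma(\mu)\le\gamma_I(\mu)+4N/I. \tag{1}$$

Indeed, their error term is the $l_1$-distance between the rounded-down and rounded-up distributions, which is at most $4N/I$ for a histogram of order $N$.

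We need the limiting form of these programs. Let $R\subseteq[1/N,1]^2$ be a union of closed cells that carries μ, and let $\Omega_R$ be the set of feasible bins whose rectangles lie in $R$. A bin holds at most $N^2$ such rectangles, and $\Omega_R$ is compact. A finite measure ν on $\Omega_R$ has total mass $|\nu|$ and *content* $\hat\nu$, defined by

$$\int\phi\,d\hat\nu=\int\sum_{(w,y)\in B}\phi(w,y)\,d\nu(B).$$

The following representation is of a standard kind; compare Rhee and Talagrand (1991).

**Lemma 1.** (a) *If $\hat\nu\ge\mu$, then $\gamma(\mu)\le|\nu|$.*

(b) *There is a measure ν on $\Omega_R$ with $\hat\nu=\mu$ and $|\nu|=\gamma(\mu)$. It satisfies $\int\operatorname{gap}\,d\nu=\omega(\mu)$.*

**Proof.** For (a), round down all rectangles in the bins of ν. This shows $\gamma_I\le|\nu|$ for every $I$, and (1) applies.

For (b), take an optimal solution for $\gamma_I$ and delete surplus rectangles so that its content is exactly $\underline\pi$. This is a measure on $\Omega_R$ of mass $\gamma_I$. Any weak subsequential limit as $I\to\infty$ has content μ and mass $\gamma(\mu)$. Finally, $\int\operatorname{gap}\,d\nu=|\nu|-A(\hat\nu)$. □

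## 2. A SYSTEM OF FUNCTIONAL EQUATIONS

### 2.1. Link Systems

We identify a function on $[0,1]$ with the measure having that density, so that 1 denotes Lebesgue measure on $[0,1]$. The image of a signed measure σ under a map $T$ is written $T\sigma$. Errors are measured in the norm

$$\|\sigma\|=\sup\Big\{\int\phi\,d\sigma:\ |\phi|\le1,\ \phi\text{ is 1-Lipschitz on }\mathbb R\Big\}.$$

Every invertible affine map acts boundedly in this norm. We write $\sigma=\sigma'+O(\zeta)$ for $\|\sigma-\sigma'\|=O(\zeta)$.

A *link system* has a finite set $E$ of links and two disjoint finite sets $V_1,V_2$ of equations. Link $e$ has an unknown signed measure $\sigma_e$ on $[0,1]$. It also has two strictly increasing affine maps $T_{e1},T_{e2}:[0,1]\to[0,1]$ with rational coefficients. The equations are

$$\sum_{e\in E}c_{ei}\,T_{ej}\sigma_e=b_i,\qquad i\in V_j,\quad j=1,2, \tag{2}$$

where the $c_{ei}$ are integers and the $b_i$ are step functions on $[0,1]$.

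### 2.2. The System of a Polynomial

Identify a polynomial of degree at most Δ with its coefficient vector, under the maximum norm. A superscript 0 denotes the constant coefficient. For each *letter* $a\in\{0,1\}^m$, define an integer matrix $M_a$ by

$$(M_aP)(x)=P(2x+a).$$

For a word $v=a_1\cdots a_L$, put $M_v=M_{a_1}\cdots M_{a_L}$ and $x(v)=\sum_l2^{L-l}a_l$. Then

$$(M_vP)^0=P(x(v)),\qquad \langle x(v)\rangle\le2^L. \tag{3}$$

Let $\beta=2^m+1$, and divide $[0,1]$ into β equal intervals. Assign one interval to each letter $a$, and let $\tau_a$ be the increasing affine map of $[0,1]$ onto it. Call the remaining interval $J$, and let χ be its indicator.

The intervals $J_v=\tau_{a_1}\cdots\tau_{a_L}(J)$, with $J_\emptyset=J$, have disjoint interiors and cover almost all of $[0,1]$. Fix an integer $K\ge2\beta\max_a\|M_a\|$. Since $M_a$ fixes the constant polynomials, $K\ge2\beta$.

The unknowns are vector measures $G$ and $G_a$, with one coordinate for each monomial, and a scalar measure $\sigma_*$. The equations are

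$$G_a-G=0\quad\text{for all }a,\qquad\qquad \sigma_*-G^0=\chi-1, \tag{4}$$

$$KG-\sum_aM_a\,\tau_aG_a=P\chi. \tag{5}$$

This is a link system with one link for each scalar unknown. The set $V_1$ consists of the scalar equations in (4), and $V_2$ of those in (5). The coordinates of $G_a$ have $T_{e2}=\tau_a$, and all other maps are the identity. Only the right-hand sides depend on $P$, and $|b_i|\le1$.

**Lemma 2.** *Let $P\in\mathcal P$.*

(a) *The system has a solution in bounded functions with $\sigma_*\le1$ and $|\sigma_e|\le1$ for $e\ne*$. Its integrals $\bar\sigma_e=\int_0^1\sigma_e$ lie in $[-1,1]$ and are affine functions of $P$ with rational coefficients. Under the hypothesis of Theorem 1(a), it satisfies $\sigma_*\ge-1-1/(2H)$.*

(b) *Suppose signed measures satisfy each equation with error at most ζ in norm, and $\sigma_*+1\ge0$. Then $P(x)\ge-C\langle x\rangle^C\zeta$ for all $x\in\mathbb N^m$, for a constant $C$.*

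**Proof.** (a) For each word $v$, of length $L\ge0$, set

$$G=K^{-1}(\beta/K)^LM_vP\quad\text{on }J_v.$$

Define $G_a$ and $\sigma_*$ by (4). The density of $\tau_aG$ at $\tau_a(s)$ is $\beta G(s)$, so (5) holds. On $J_v$ we have $|G|\le2^{-L}/K$. Also $\sigma_*=G^0$ on $J$, and $\sigma_*=G^0-1$ elsewhere. This gives the first bounds.

Under the hypothesis of Theorem 1(a), (3) shows that $G^0$ can be negative on $J_v$ only if $2^L\ge H$. In that case $|G^0|\le1/(2H)$.

Integrating (5) gives $(K-\sum_aM_a)\int G=P/\beta$. The matrix is invertible because $\|\sum_aM_a\|<K$. Hence all the integrals are rational affine functions of $P$. The only range left to check is that of $\bar\sigma_*=\int G^0+1/\beta-1$. It lies in $[-1,1]$ because $|G^0|\le1/(2\beta)$.

(b) Let $\psi_v$ be the symmetric tent function of height one supported on $J_v$, and put $g_v=\int\psi_v\,dG$. If $v$ has length $L$, then $\psi_v$ has Lipschitz constant $2\beta^{L+1}$.

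On $[0,1]$, the function $\psi_{av}\circ\tau_{a'}$ equals $\psi_v$ if $a'=a$ and is zero otherwise. The function $\psi_\emptyset\circ\tau_{a'}$ is always zero there. By hypothesis,

$$KG=\sum_aM_a\tau_aG+P\chi+O(\zeta).$$

Integrating the tents against this equation gives

$$Kg_\emptyset=\frac{P}{2\beta}+O(\zeta),\qquad Kg_{av}=M_ag_v+O(\beta^L\zeta).$$

Since $\|M_a\|\le K/2$, induction on $L$ yields

$$K^{L+1}g_v=\frac{M_vP}{2\beta}+O\big((K\beta)^L\zeta\big).$$

If $v$ is nonempty, then $\psi_v$ vanishes on $J$. The last equation of (4) and the inequality $\sigma_*+1\ge0$ then give $g_v^0\ge-O(\beta^L\zeta)$. By (3),

$$P(x(v))\ge-O\big((K\beta)^L\zeta\big).$$

Every $x\in\mathbb N^m$ equals $x(v)$ for a nonempty word with $2^L\le2\langle x\rangle$, and (b) follows. □

## 3. FROM THE SYSTEM TO A HISTOGRAM

Each link $e$ will have four kinds of tilings, indexed by two signs $\varepsilon$ and $r$. They will be used with densities $1+\varepsilon r\sigma_e(s)$, where $s\in[0,1]$ is recorded in small perturbations of the heights.

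A tiling has two columns. One column holds two *fillers*. The other holds three shelves, each made of a *carrier* and several *tokens*. The tokens are shared among links, and their supplies impose the equations (2). The supplies of the carriers force the three shelves to record the same value of $s$. Since a carrier and its tokens have equal heights, the two constraints act on the same variable.

### 3.1. The Rectangles

Add to each of $V_1,V_2$ one redundant equation, the negative of the sum of its equations. With $q=|V_1|+|V_2|$, we then have

$$\sum_{i\in V_j}c_{ei}=0\quad(j=1,2),\qquad |b_i|\le q.$$

Let $V_3$ be a disjoint copy of $E$. Put $b_i=0$ for $i\in V_3$, and $T_{e3}=T_{e1}+T_{e2}$. A *channel* is a pair $k=(e,\varepsilon)$ with $\varepsilon=\pm1$. We write $T_{kj}=T_{ej}$.

Choose an odd integer $D$ and integers $n_{ki}$ such that

$$n_{ki}\ge q,\qquad n_{(e,+)i}-n_{(e,-)i}=c_{ei}\quad(i\in V_1\cup V_2),\qquad \sum_{i\in V_j}n_{ki}=D\quad(j=1,2). \tag{6}$$

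To do so, start from $q+\max(\varepsilon c_{ei},0)$. The sums over $V_j$ agree for the two channels of a link. They can be raised to a common odd $D$ by adding the same amount to both channels at one index. For $i\in V_3$, put $n_{(e,\varepsilon)i}=D$ if $i$ is the copy of $e$, and zero otherwise.

**Heights.** Each rectangle has a *class* in $\{0,1,2,3\}$ and a *level* $t$. For a small $\delta>0$ chosen below, the heights in the four classes are, respectively,

$$0.50+\delta t,\qquad 0.26+\delta t,\qquad 0.31+\delta t,\qquad 0.43-\delta t.$$

**Widths.** Each rectangle has a type from Table I, and its width is within δ of the nominal width of that type. In the table, $j\in\{1,2,3\}$, $r=\pm1$ and $k=(e,\varepsilon)$.

**Table I.** The types of rectangles

| Type | Class | Nominal width | Range of $t$ | Measure of $t$ |
|---|---|---|---|---|
| Token $(i,r)$, $i\in V_j$ | $j$ | $\xi_i+r\eta$ | $[0,2]$ | $\sum_kn_{ki}T_{kj}1+rb_i$ |
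| Carrier $(k,j)$ | $j$ | $W_k-\sum_{i\in V_j}n_{ki}\xi_i$ | $T_{kj}([0,1])$ | $2\,T_{kj}1$ |
| Filler $(k,r)$ | 0 | $1-W_k-rD\eta$ | $[-1,1]$ | constant density $1+\varepsilon r\bar\sigma_e$ |

Here $\bar\sigma_e$ is given by Lemma 2(a). The parameters satisfy

$$0.5<W_k<0.6,\qquad 0.2/D<\xi_i<0.3/D,\qquad 0<\eta<0.1/D,$$

so all nominal widths lie in $(0.1/D,\,0.6)$.

Regard the nominal widths as affine forms in the symbols $W_k,\xi_i,\eta$. Call a signed sum of at most $80D$ of them a *short form*. Choose rational values of the parameters for which no nonconstant short form takes a value in $\mathbb Z/100$. This excludes only finitely many hyperplanes. Then choose a rational $\delta>0$ so small that:

- all widths exceed $0.1/D$;
- $100D\delta<0.01$;
- every nonconstant short form has distance more than $100D\delta$ from $\mathbb Z/100$.

All heights exceed $1/4$, so a bin holds fewer than $40D$ rectangles. Different types occupy disjoint closed boxes in the $(w,y)$-plane; let $R$ be their union. Since the constant term of a short form is an integer, we also have the following property.

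**(W)** *If a signed sum of at most $80D$ actual widths equals an integer, then the corresponding sum of nominal widths equals that integer identically in $W_k,\xi_i,\eta$.*

**The histogram.** Define a measure $\mu'$ on $R$ as follows. On each type, the level has the measure shown in Table I. The width is independent of the level and uniform within δ of the nominal width.

These measures are nonnegative. For fillers this follows from $|\bar\sigma_e|\le1$. For tokens of classes 1 and 2, the two channels of the link $*$ contribute density at least $2q\ge|b_i|$ on $[0,1]$.

All the densities are step functions. Their breakpoints are rational and independent of $P$, and their values are rational affine functions of $P$. The terms depending on $P$ cancel when summed over $r$, so the total mass $Z\ge1$ is a rational constant. Hence

$$\mu_P=\mu'/Z$$

is a histogram of a fixed order $N$, and it depends on $P$ as Theorem 1 requires.

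### 3.2. The Tilings

**Lemma 3.** *For every tiling in $\Omega_R$ there are a channel $k$ and a sign $r$ such that:*

(a) *it consists of two fillers $(k,r)$, one carrier $(k,j)$ for each $j$, and $n_{ki}$ tokens $(i,r)$ for each $i$;*

(b) *for $j=1,2,3$, its rectangles of class $j$ have a common level $t_j$, and $t_1+t_2=t_3$.*

**Proof.** Fix a placement of the tiling. On every vertical line that avoids the vertical edges, the heights sum to one. There are at most three of them, each within $2\delta$ of one of $0.50$, $0.26$, $0.31$, $0.43$. The only sums of these numbers that equal one are $0.50+0.50$ and $0.26+0.31+0.43$, and every other sum misses one by at least $0.01$. So the line meets either two rectangles of class 0, or one rectangle of each of the classes 1, 2, 3.

Let $X$ be the set of abscissae of the second kind, and let $\Sigma_j$ be the total width of class $j$. Then $\Sigma_1=\Sigma_2=\Sigma_3=|X|$ and $\Sigma_0=2(1-|X|)$. Therefore

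$$2\Sigma_j+\Sigma_0=2,\qquad j=1,2,3.$$

By (W), this holds identically for the nominal widths, and we compare coefficients.

The constant term shows that there are two fillers. The coefficient of $W_k$ shows that the number of fillers of channel $k$ is twice the number of carriers $(k,j)$. So both fillers have the same channel $k$, and each class $j$ has exactly one carrier, of that channel. The coefficient of $\xi_i$ now shows that there are $n_{ki}$ tokens with index $i$. In particular, each class $j\ge1$ has $D$ tokens.

Let $r',r''$ be the signs of the fillers. The coefficient of η shows that the signs of the $D$ tokens of class $j$ sum to $D(r'+r'')/2$. Since $D$ is odd, this sum is nonzero. Thus $r'=r''$, and every token has this sign. This proves (a).

For (b), delete the complement of $X$ from the horizontal axis and close the gaps. The rectangles of each class $j\ge1$ then partition $[0,|X|]$ into intervals. Their heights define three step functions with sum one.

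An interior breakpoint of partition $j$ is the total width of a nonempty proper sublist of class $j$. The nominal form of this sublist involves some $\xi_i$ with $i\in V_j$. Indeed, if the sublist omits the carrier, it contains a token, which gives a positive coefficient. If it contains the carrier, it omits a token, which gives a negative coefficient.

No nominal width of another class involves this $\xi_i$. By (W), no two of the partitions share an interior breakpoint. At a breakpoint of one step function the other two are therefore locally constant, so the first does not jump either. All three are constant, and their sum gives $t_1+t_2=t_3$. □

### 3.3. An Upper Bound on the Waste

We use the known fact that $D+2$ uniform variables on $[-\delta,\delta]$ can be coupled to have sum zero (Gaffke and Rüschendorf 1981). For completeness, if $U$ is uniform on $[-1,1]$, then so are $U-\operatorname{sgn}U$ and $\operatorname{sgn}U-2U$, and these three sum to zero. Append pairs $U,-U$ and scale by δ. Call the resulting variables $U_0,\ldots,U_{D+1}$.

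**Proof of Theorem 1(a).** For a channel $k$, a sign $r$ and $s\in[0,1]$, form a random bin with the types listed in Lemma 3(a).

Give the $D+1$ rectangles of class $j\ge1$ the level $T_{kj}(s)$, and add $U_1,\ldots,U_{D+1}$ to their nominal widths. Placed side by side, they form a shelf of width $W_k+rD\eta-U_0$. The three shelves stack to height one.

Add $U_0$ to the nominal width of both fillers. Give them levels $t_0$ and $-t_0$, where $t_0$ is independent and uniform on $[-1,1]$. They fill the remaining column, so the bin is a tiling. Denote its law by $\pi_{krs}$.

Using the solution in Lemma 2(a), define the signed measure

$$\nu=\sum_{k=(e,\varepsilon)}\ \sum_{r=\pm1}\int_0^1\big(1+\varepsilon r\sigma_e(s)\big)\,\pi_{krs}\,ds.$$

We claim that $\hat\nu=\mu'$. The widths have the right law and are independent of the levels, so we need only check the levels.

- For a carrier, summing over $r$ gives $2T_{kj}1$.
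- For a filler type, the two fillers together give density $1+\varepsilon r\bar\sigma_e$ on $[-1,1]$.
- For a token $(i,r)$ of class $j$, we obtain
$$\sum_kn_{ki}T_{kj}1+r\sum_e\big(n_{(e,+)i}-n_{(e,-)i}\big)T_{ej}\sigma_e.$$
The second sum is $b_i$ by (2) and (6) if $j\le2$, and it is zero if $j=3$.

This proves the claim. Since ν is carried by tilings, its total signed mass is $A(\mu')$.

A weight $1+\varepsilon r\sigma_e(s)$ can be negative only for $e=*$ and the two choices with $\varepsilon r=1$. It is then at least $-1/(2H)$. Replace each weight by its positive part. The content can only increase, and the mass increases by at most $1/H$. By Lemma 1(a), $\omega(\mu')\le1/H$. Since $Z\ge1$, the same bound holds for $\mu_P$. □

### 3.4. A Lower Bound on the Waste

We use the Łojasiewicz inequality in the following form (Bochnak et al. 1998, Corollary 2.6.7). If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^p\le c|f|$ for some integer $p\ge1$ and some constant $c$.

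**Lemma 4.** *There is a constant $\kappa>0$ such that, for every $P\in\mathcal P$, some signed measures $\sigma_e$ on $[0,1]$ with $\sigma_e+1\ge0$ satisfy (2) up to $O(\omega(\mu_P)^\kappa)$.*

**Proof.** Write $\omega=\omega(\mu_P)\le1$. By Lemma 1(b), there is a measure ν on $\Omega_R$ with

$$\hat\nu=\mu',\qquad |\nu|\le Z,\qquad \int\operatorname{gap}\,d\nu=Z\omega.$$

*Step 1: Passing to tilings.* Split $\Omega_R$ into finitely many parts according to the list of types in a bin. Each part is a finite union of polytopes and does not depend on $P$.

If a part contains no tiling, the gap has a positive lower bound on it. Its mass is therefore $O(\omega)$, and we discard it.

On each other part, apply the Łojasiewicz inequality to the gap and the distance to the tilings in that part. For a common $\kappa\in(0,1/2]$, this distance is $O(\operatorname{gap}^{2\kappa})$. Move each bin to a nearest tiling in its part, breaking ties lexicographically. Call the resulting measure $\nu'$, and put $\zeta=\omega^\kappa$.

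By Jensen's inequality, the total displacement is $O(\zeta^2)$. The discarded mass is also $O(\zeta^2)$. So under $\nu'$, the levels of each type have the measure in Table I up to $O(\zeta^2)$.

*Step 2: The three shelves record nearly the same parameter.* Fix a channel $k$, and restrict $\nu'$ to its tilings, of both signs. With $t_j$ as in Lemma 3, put $s_j=T_{kj}^{-1}(t_j)$. Since $t_j$ is the level of the carrier $(k,j)$, we have $s_j\in[0,1]$, and the measure of $s_j$ is $2+O(\zeta^2)$.

Let $\rho_1,\rho_2>0$ be the slopes of $T_{k1},T_{k2}$. The equation $t_1+t_2=t_3$ becomes

$$\rho_1s_1+\rho_2s_2=(\rho_1+\rho_2)s_3.$$

Consequently,

$$\frac{\rho_1\rho_2}{\rho_1+\rho_2}(s_1-s_2)^2=\rho_1s_1^2+\rho_2s_2^2-(\rho_1+\rho_2)s_3^2.$$

Each $s_j^2$ has integral $2/3+O(\zeta^2)$, so the right-hand side has integral $O(\zeta^2)$. Since $s_3$ lies between $s_1$ and $s_2$, the Cauchy–Schwarz inequality gives

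$$\int|s_j-s_1|\,d\nu'=O(\zeta),\qquad j=2,3. \tag{7}$$

*Step 3: Recovering the equations.* Let $\lambda_{e\varepsilon r}\ge0$ be the measure of $s_1$ on the tilings of channel $(e,\varepsilon)$ and sign $r$. By (7), the measure of $t_j$ on these tilings is $T_{ej}\lambda_{e\varepsilon r}+O(\zeta)$.

The carriers of class 1 and the tokens of class 3 give, respectively,

$$\lambda_{e\varepsilon+}+\lambda_{e\varepsilon-}=2+O(\zeta),\qquad \lambda_{e+r}+\lambda_{e-r}=2+O(\zeta).$$

Define $\sigma_e=\lambda_{e++}-1$. Then $\sigma_e+1\ge0$, and the last two equations imply

$$\lambda_{e\varepsilon r}=1+\varepsilon r\sigma_e+O(\zeta).$$

Finally, for $i\in V_j$ with $j\le2$, the tokens $(i,+)$ give

$$\sum_{e,\varepsilon}n_{(e,\varepsilon)i}\,T_{ej}(1+\varepsilon\sigma_e)=\sum_kn_{ki}T_{kj}1+b_i+O(\zeta).$$

Cancel the common term and use (6). The result is (2), up to $O(\zeta)$. □

**Proof of Theorem 1(b).** Apply Lemma 2(b) to the measures of Lemma 4, and enlarge $C$ so that $1/C\le\kappa$. □

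**Remark.** Step 2 is what makes a change of scale possible. An equation $t_1+t_2=t_3$ normally allows many couplings. Here the variance of $t_3$ is the largest that the laws of $t_1$ and $t_2$ permit, so only the affine coupling remains. The carriers impose this condition without restricting the unknowns $\sigma_e$.

## 4. THE SET OF PERFECT HISTOGRAMS

Call $Q\subseteq[0,1]^p$ *enumerably convex* if there is a recursively enumerable set $\mathcal H\subseteq\mathbb Z^{p+1}$ such that

$$Q=\Big\{\theta\in[0,1]^p:\ h_0+\sum_{l=1}^ph_l\theta_l\ge0\ \text{ for all }h\in\mathcal H\Big\}.$$

**Theorem 2.** *A set $Q\subseteq[0,1]^p$ is enumerably convex if and only if there are an order $N$ and an affine map $\theta\mapsto\mu_\theta$ with rational coefficients, from $[0,1]^p$ to the histograms of order $N$, such that*

$$Q=\{\theta:\mu_\theta\text{ is perfect}\}.$$

**Proof.** Suppose such a map is given. By (1), $\mu_\theta$ is perfect if and only if $\gamma_I(\mu_\theta)\le A(\mu_\theta)$ for every multiple $I$ of $N$. By linear programming duality, each of these conditions is a finite list of rational linear inequalities in θ, one for each vertex of the dual polytope. The list can be computed from $I$. Thus $Q$ is enumerably convex.

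Conversely, let $\mathcal H$ define $Q$. The theorem of Davis, Putnam, Robinson and Matiyasevich states that every recursively enumerable set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial (Matiyasevich 1993). So there is an integer polynomial $F$ such that, for $u,u'\in\mathbb N^{p+1}$,

$$u-u'\in\mathcal H\iff F(u,u',z)=0\ \text{ for some tuple }z\text{ of natural numbers}.$$

With $\theta_0=1$, define

$$P_\theta(u,u',z)=\sum_{l=0}^p(u_l-u'_l)\theta_l+F(u,u',z)^2\sum_{l=0}^pu'_l.$$

At a lattice point where $F\ne0$, we have $F^2\ge1$, so $P_\theta\ge0$ for all $\theta\in[0,1]^p$. At the lattice points where $F=0$, the inequalities $P_\theta\ge0$ are exactly those of $\mathcal H$. Hence $P_\theta$ is nonnegative on the lattice if and only if $\theta\in Q$.

The coefficients of $P_\theta$ are affine in θ. Divide by a fixed integer to bring them into $[-1,1]$, and apply Theorem 1. □

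By a *finite polynomial program* we mean an optimization problem with finitely many real variables and constraints, whose objective and constraints are real polynomials in these variables and the cell probabilities. This includes linear and semidefinite programs whose data depend polynomially on the cell probabilities.

**Theorem 3.** *There is an order $N$ for which the following statements hold.*

(a) *The perfect histograms of order $N$ do not form a semialgebraic set. No finite polynomial program has value $\gamma(\mu)$ for all histograms μ of order $N$.*

(b) *It is undecidable whether a rational histogram of order $N$ is perfect. For the imperfect ones, no total computable function of the input bounds the least $I$ with $\gamma_I(\mu)>A(\mu)$.*

(c) *There are rational histograms $\mu_0,\mu_1$ of order $N$ and a noncomputable number $\theta^*\in(0,1)$ such that, for $\theta\in[0,1]$, the mixture $(1-\theta)\mu_0+\theta\mu_1$ is perfect exactly when $\theta\le\theta^*$.*

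**Proof.** Let $Y$ be a recursively enumerable, undecidable set of positive integers. Apply Theorem 2 to the set $Q\subseteq[0,1]^2$ defined by

$$\theta_2-\frac{2\theta_1}{l}+\frac1{l^2}\ \ge\ \frac1{16\,l^4},\qquad l\in Y.$$

A point $(u,u^2)$ with $u\in[0,1]$ lies outside $Q$ exactly when $|u-1/l|<1/(4l^2)$ for some $l\in Y$. For distinct positive integers $l$, these intervals have disjoint closures.

Since $Y$ is infinite, the set of such $u$ has infinitely many components. Therefore $Q$ is not semialgebraic, and neither is the set of perfect histograms. By the Tarski–Seidenberg theorem, the value function of a finite polynomial program is semialgebraic. If it were γ, the set $\{\gamma=A\}$ would be semialgebraic. This proves (a).

The point $(1/l,1/l^2)$ belongs to $Q$ exactly when $l\notin Y$. This proves the undecidability in (b). A computable bound on $I$ would decide perfection by finitely many linear programs, so no such bound exists.

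For (c), let $\theta^*=1-\sum_{l\in Y}4^{-l}$, which is not computable. The interval $[0,\theta^*]$ is defined by the inequalities $\theta\le1-\sum_{l\in Y'}4^{-l}$ for the finite sets $Y'\subseteq Y$. Thus Theorem 2 applies to it. Finally, let $N$ be a common multiple of the two orders obtained. □

## 5. COMPUTATIONAL ISSUES AND EXTENSIONS

### 5.1. Approximating the Packing Constant

For fixed $N$, the program for $\gamma_I$ has polynomially many columns in $I$. Each candidate column has a bounded number of rectangles and can be tested in polynomial time. By (1), γ can therefore be found within $\epsilon$ in time polynomial in $1/\epsilon$ and the input length. The quantitative part of Theorem 1 limits how much faster this can be done.

**Theorem 4.** *There is an order $N$ for which the following problem is NP-hard: given a rational histogram μ of order $N$ and an integer $l$ in unary, find a rational number within $2^{-l}$ of $\gamma(\mu)$.*

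**Proof.** Manders and Adleman (1978) proved that it is NP-complete to decide, for natural numbers $c_1,c_2,c_3$ given in binary, whether $c_1x_1^2+c_2x_2=c_3$ has a solution in natural numbers. Put

$$\Lambda=2(1+c_1+c_2+c_3)^2,\qquad P(x)=\frac{(c_1x_1^2+c_2x_2-c_3)^2-1}{\Lambda}.$$

Apply Theorem 1 with $m=2$ and $\Delta=4$. The map $P\mapsto\mu_P$ is fixed, so $\mu_P$ and $A(\mu_P)$ can be computed in polynomial time.

If there is no solution, then $P\ge0$ on $\mathbb N^2$, and $\gamma(\mu_P)=A(\mu_P)$. Otherwise there is a solution with $\langle x\rangle\le\Lambda$, and $P(x)=-1/\Lambda$. Theorem 1(b) then gives

$$\gamma(\mu_P)\ge A(\mu_P)+\big(C\Lambda^{C+1}\big)^{-C}.$$

An approximation with $l=O(\log\Lambda)$ distinguishes the two cases. □

**Remark.** The hardness does not come from column generation, which is polynomial here. Theorem 4 excludes time polynomial in $\log(1/\epsilon)$ and the input length unless P = NP. It does not show that a positive power of $1/\epsilon$ is necessary.

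### 5.2. Other Packing Rules

Theorem 1 also holds for the three variants below. Each satisfies the analog of (1), so Theorems 2–4 carry over with the same proofs.

*Three-stage guillotine cutting, with trimming.* The tilings of Section 3.3 are cut into columns, then shelves, then rectangles. So the proof of Theorem 1(a) is unchanged. Restricting the feasible bins can only increase ω, so part (b) remains true.

*Rotations by a right angle.* Only Lemma 3 needs a further argument. Consider a horizontal or vertical line through a tiling that avoids the edges parallel to it. The lengths it crosses are some widths and some heights, with sum one.

The sum of the nominal widths among them is within $80D\delta$ of $\mathbb Z/100$. It is therefore a constant form, and hence an integer. If any width occurs, this integer is at least one, which leaves no room for a height. So all rectangles on the line have the same orientation.

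For any two rectangles, a horizontal line through the first and a vertical line through the second cross inside some rectangle. Thus the whole tiling has one orientation. Lemma 3 applies after rotating the bin if necessary.

*Boxes in any fixed dimension $d\ge3$.* Lemma 1 holds for boxes with the same proof. Give each object one more side $z$, independent and uniform on $[1/3,2/3]$. This halves the mean volume, and we claim that it also halves γ.

For the upper bound, stack two copies of each bin of an optimal measure, with thicknesses $z$ and $1-z$. For the lower bound, cut the bins of an optimal measure for the new problem at a uniformly random position in the new coordinate. The cross sections have content $\mu/2$, so Lemma 1(a) applies. Hence ω is halved as well. Repeating this step gives Theorem 1 in dimension $d$.

**Remark.** The order $N$ in our construction is very large, and the histograms vanish on most cells. The proof relies on several objects having a common height, so it makes no claim about one-dimensional bin packing or vector packing.
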